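# Deep Feature Selection without Orthogonal Invariance: A Universal Null Law for Equivariant Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known normal approximation for input gradients of networks with unrestricted depth, width and training time rests on orthogonal invariance of the design. For independent features, this means Gaussian features. We determine the null law in the non-Gaussian case. Let the null features be independent, standardized and light-tailed, with a fixed but arbitrarily small Gaussian component. Let the sample size be at most a small constant times their number. For *every* rotation-equivariant learner, the null sensitivities are then the sum of a sparse combination of training points, a multiple of the feature skewness, and asymptotically independent Gaussian noise. No moment beyond the second has to match the Gaussian, and the learner need not be stable or continuous.

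Neither of the first two terms can be dropped, and the linear order of the sample size is optimal. Both terms can be measured on synthetic features. This gives asymptotic false discovery rate (FDR) control for every such learner. The results extend to weak signals in multi-index models, and to correlated non-Gaussian features with a known sparse whitening map.

## 1 Introduction

Input gradients are a simple way to ask a trained network which features it uses. To turn them into discoveries with a controlled error rate, one must know their distribution on irrelevant features.

Sawaya [1] obtained this distribution from symmetry. Stochastic gradient descent (SGD) with a dense first layer commutes with rotations of the input. If the design is invariant under rotations that fix the signal, the null gradients are spherical and hence nearly Gaussian, whatever the architecture and training time.

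The design assumption is the main limitation of that result. By Maxwell's theorem, independent null features satisfy it only if they are Gaussian. The usual remedy is a universality argument that follows the algorithm step by step, but this gives up the freedom in the architecture and the training.

We keep that freedom and remove the invariance of the design. Our **main contributions** are:

- *A universal null law.* For every equivariant learner, the null sensitivities depart from centered Gaussian noise in only two ways: memorization of a few training points, and a bias proportional to skewness (Theorem 1).
- *Weak signals.* After these terms are removed, the sensitivities of weakly relevant features follow a Gaussian sequence model (Theorem 2).
- *FDR control.* Skewness can make the procedure of [1] select a linear number of null features (Proposition 2). A corrected procedure is valid for all equivariant learners, including on a class of correlated designs (Theorem 3).
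- *Optimal order of the sample size.* For each non-Gaussian law in our class, Theorem 1 fails once the sample size is a large multiple of the dimension (Proposition 1).
- *Proof technique.* We find a block of standard Gaussian columns hidden in the Gram matrix. We then prove a posterior central limit theorem that holds in all directions at once.

We assume known means and variances, and the admissible ratio of sample size to dimension is a small constant. As in [1], the FDR guarantee concerns selections of linear size.

### 1.1 Related works

#### 1.1.1 FDR control via neural networks.

The closest work is [1], which combines input gradients with the mirror statistics of Dai et al. [2]. Model-X knockoffs [3] and their neural versions [4] give finite-sample guarantees when exact knockoffs can be generated. They do not identify the distribution of the importance scores. Our synthetic features are in the tradition of pseudovariables [5].

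#### 1.1.2 Universality of learning algorithms.

Universality is known for message passing and first-order methods over limited horizons [6, 7], and for the risks of certain empirical risk minimizers [8]. Han and Imaizumi [9] characterize gradient descent iterates for networks of bounded width and depth on independent sub-Gaussian features. These results allow any aspect ratio, and several give explicit limits. All of them use the form of the algorithm or objective. We use only equivariance, a property previously exploited for lower bounds [10, 11].

#### 1.1.3 Projections and Gram matrices.

Most projections of a high-dimensional point cloud are nearly Gaussian [12]. When the dimension is proportional to the number of points, some are not, even for Gaussian data [13]. Theorem 1 describes all projections that can be chosen from the second-moment matrix alone. The closest analogue is the normality of eigenvector entries [14].

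Total variation limits for non-Gaussian $m\times n$ Gram matrices were proved in [15] for $n\gg m^3$, up to logarithms. A phase at $m\asymp n$ in which a Gram matrix hides its factor is predicted in [16]. Our proofs borrow Gaussian-divisible laws from [17], the Hermite bound for hidden directions from [18], and a style of power counting from [19].

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{avg}_R$ is the average over $j\in R$. The monic Hermite polynomials are $\mathrm{He}_d$, and $\Phi$ is the standard Gaussian law. Except for quantities declared fixed, everything may vary along the asymptotic sequence.

## 2 Problem formulation

We observe $\mathbf y\in\mathbb R^m$ and $\mathbf X=(\mathbf x_1,\dots,\mathbf x_m)^\top\in\mathbb R^{m\times n}$. The null features form a set $S^c$ of size $n_0$. For a selected set $\hat S$,
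$$
\mathsf{FDP}=\frac{|\hat S\cap S^c|}{|\hat S|\vee1},\qquad \mathsf{FDR}=\mathbb E[\mathsf{FDP}].
$$

**Definition 1 (Equivariant learner).** An equivariant learner is a measurable, possibly randomized map $(\mathbf X,\mathbf y)\mapsto\boldsymbol\xi\in\mathbb R^n$ such that
$$
\boldsymbol\xi(\mathbf X\mathbf U,\mathbf y)\overset{d}{=}\mathbf U^\top\boldsymbol\xi(\mathbf X,\mathbf y)
$$
for all fixed $(\mathbf X,\mathbf y)$ and all orthogonal $\mathbf U$. We always assume that $\boldsymbol\xi\ne\mathbf 0$ almost surely.

**Example 2.1 (Input sensitivity).** Let $f(\mathbf x)=F(\mathbf W_1^\top\mathbf x)$, where $F$ is any network. Initialize $\mathbf W_1$ independently from a left-orthogonally invariant law, train by SGD, and put $\boldsymbol\xi=\sum_i\nabla f(\mathbf x_i)$.

Replacing $(\mathbf X,\mathbf W_1)$ by $(\mathbf X\mathbf U,\mathbf U^\top\mathbf W_1)$ preserves all hidden representations and multiplies the gradient in $\mathbf W_1$ by $\mathbf U^\top$. By induction, $\boldsymbol\xi$ is equivariant. This is the coupling in [1, Proposition 1]. It also covers momentum, weight decay, and tuning or stopping rules based on the losses.

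## 3 Theoretical background

Fix $\sigma\in(0,1)$ and $K\ge1$. Let $\mathcal P$ be the class of laws $\nu$ that have mean zero and variance one, are the convolution of $\mathcal N(0,\sigma^2)$ with another law, and satisfy
$$
\int(d\nu/d\Phi)^2\,d\Phi\le K.
$$
By Cauchy–Schwarz, these laws are uniformly sub-Gaussian.

If $x$ is bounded and standardized and $z$ is an independent standard Gaussian, then $\sqrt{1-\sigma^2}\,x+\sigma z$ has a bounded density with respect to $\Phi$. Its law is therefore in $\mathcal P$ for a suitable $K$. Discrete features such as genotypes enter the class after a small amount of noise is added.

**Assumption 1 (Null features).** The entries $x_{ij}$ with $j\in S^c$ are independent of each other and of $(\mathbf X_S,\mathbf y)$. Those in column $j$ have a common law in $\mathcal P$, with third moment $\kappa_j$.

Nothing is assumed here about $(\mathbf X_S,\mathbf y)$.

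**Assumption 2 (Reference set).** The set $R\subset S^c$ is deterministic and $n_R=|R|\to\infty$. Either $\bar\kappa^2=\mathrm{avg}_R\,\kappa_j^2$ is bounded away from zero, or all the $\kappa_j$ vanish.

For a description of the null law, take $R=S^c$. In Section 4, $R$ consists of synthetic features.

Define the size of the sensitivity on $R$ and its alignment with each training point:
$$
r^2=\mathrm{avg}_R\,\xi_j^2,\qquad g_i=\mathrm{avg}_R\,x_{ij}\xi_j .
$$
Remove the strongly aligned points by soft thresholding:
$$
\theta_i=\mathrm{sign}(g_i)\big(|g_i|-r\,n_R^{-1/8}\big)_+,\qquad \boldsymbol\xi'=\boldsymbol\xi-\mathbf X^\top\boldsymbol\theta. \tag{1}
$$
Then regress on the skewness, with $\mu=0$ if $\bar\kappa=0$:
$$
\mu=\frac{\mathrm{avg}_R\,\kappa_j\xi_j'}{\bar\kappa^2},\qquad \tilde\xi_j=\xi_j'-\kappa_j\mu,\qquad s^2=\mathrm{avg}_R\,\tilde\xi_j^{\,2}. \tag{2}
$$
Thus
$$
\xi_j=\sum_i\theta_ix_{ij}+\kappa_j\mu+\tilde\xi_j .
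$$
Our main theorem says that the last term is Gaussian.

**Theorem 1.** Fix $k\ge2$. There is $\delta=\delta(\sigma,K,k)>0$ such that the following holds for every sequence of equivariant learners. Suppose that Assumptions 1 and 2 hold and $m\le\delta n_R$. Then $r>0$ with probability tending to one, and $s/r$ and $\mu/r$ are $O_P(1)$. For every bounded continuous $\varphi$,
$$
\max_T\left|\mathbb E\,\varphi\Big(\frac{\tilde{\boldsymbol\xi}_T}{r},\frac sr\Big)-\mathbb E\,\varphi\Big(\frac{s\boldsymbol\zeta}{r},\frac sr\Big)\right|\to0. \tag{3}
$$
Here $T$ ranges over $k$-tuples of distinct null features, and $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_k)$ is independent of $(r,s)$. In particular, $\tilde{\boldsymbol\xi}_T/s\overset d\to\mathcal N(\mathbf 0,\mathbf I_k)$ whenever $r/s=O_P(1)$.

If $\|\mathbf g\|_\infty/r\to0$ in probability, the same conclusions hold with $\boldsymbol\theta$ replaced by $\mathbf 0$.

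Taking $R=S^c$ gives a direct counterpart of [1, Theorem 1].

**Corollary 3.1.** Suppose that Assumption 1 holds, all $\kappa_j=0$, $n_0\to\infty$ and $m\le\delta n_0$. If $\|\mathbf g\|_\infty/r\to0$ in probability, then $\sqrt{n_0}\,\xi_j/\|\boldsymbol\xi_{S^c}\|\overset d\to\mathcal N(0,1)$, uniformly in $j\in S^c$.

Both corrections are needed. The learner $\boldsymbol\xi=\mathbf x_1$ reproduces the feature law, which explains (1). The identity $\mathbb E[\|\mathbf x\|^2x_j]=\kappa_j$, familiar from multivariate skewness [20], explains (2). By weighting observations according to their norms, an equivariant learner can pick up the skewness of null features.

The proof has three parts. First, an equivariant output is a combination of the data rows and one random row, with coefficients that depend on the design only through the Gram matrix. Second, the Gram matrix of the null features contains the Gram matrix of linearly many *unit-variance* Gaussian columns, however small $\sigma$ is. Third, a fixed number of non-Gaussian columns mixed into such a block are so well hidden that their posterior moments can be computed in every direction.

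The same argument describes weak signals. Let $\mathbf B=(\mathbf b_1,\dots,\mathbf b_n)^\top\in\mathbb R^{n\times q^*}$, with $q^*$ fixed.

**Assumption 3 (Smooth multi-index model).**

(i) The entries in a set $J$ of columns are independent of each other and of the other columns. Those in column $j$ have a common law in $\mathcal P$ with third moment $\kappa_j$, and $\|\mathbf b_j\|\le K/\sqrt m$ for $j\in J$.

(ii) Given $\mathbf X$, the $y_i$ are independent with positive densities $p(\cdot\mid\mathbf B^\top\mathbf x_i)$.

(iii) The function $\ell(y,\mathbf u)=\log p(y\mid\mathbf u)$ is three times differentiable in $\mathbf u$, and $\mathbb E[\nabla\ell\mid\mathbf u]=\mathbf 0$. On the unit ball around $\mathbf u$, its first three derivatives are bounded by a function $L(y,\mathbf u)$ with $\sup_{\mathbf u}\mathbb E[L^2\mid\mathbf u]\le K$.

Logistic regression satisfies (ii) and (iii). So does regression with Gaussian noise and a link whose first three derivatives are bounded.

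**Theorem 2.** Suppose that Assumption 3 holds. Let $R\subset J$ satisfy Assumption 2, with $\mathbf b_j=\mathbf 0$ on $R$. Let $m\to\infty$ and $m\le\delta n_R$. For every equivariant learner there is a random vector $\boldsymbol\eta\in\mathbb R^{q^*}$, on an extension of the probability space, such that (3) holds for the variables $\tilde\xi_j-\mathbf b_j^\top\boldsymbol\eta$, with $T$ ranging over tuples in $J\setminus R$.

So $\tilde\xi_j\approx\mathbf b_j^\top\boldsymbol\eta+s\zeta_j$. The architecture and the training affect the limiting law of these coordinates only through $(\boldsymbol\eta,s)$.

**Proposition 1.** For every non-Gaussian $\nu\in\mathcal P$ there is $C<\infty$ with the following property. If all features are null with law $\nu$, $R=[n]$ and $m=\lceil Cn\rceil$, then (3) fails for some equivariant learner.

All proofs are in Appendix A.

## 4 Methodology

The corrections require features that are known to be null. We append synthetic ones, called *probes*. Their number is ours to choose, so no relation between $m$ and $n$ is needed.

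We also allow correlated features. Suppose that the observed vector $\mathbf x^{\rm obs}$ is whitened by a known invertible matrix: $\mathbf x=\mathbf A^\top\mathbf x^{\rm obs}$. The index matrix of the observed features is then $\mathbf A\mathbf B$, and their sensitivity is $\mathbf A\boldsymbol\xi$. For autoregressive features with independent innovations, $\mathbf A$ is banded. For independent features, $\mathbf A=\mathbf I$.

**Algorithm 1.** *Input:* a level $\alpha\in(0,1)$, an equivariant learner, a fixed $\varepsilon>0$, and a measurable function $\psi:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument.

1. Split the data into two halves. Append to each a set $R$ of $\lceil m/\delta\rceil$ probes. Draw their entries independently from a fixed law in $\mathcal P$ with nonzero skewness.
2. On each half $h\in\{1,2\}$, independently run the learner and compute $r$, $\boldsymbol\xi'$ and $\mu$ from (1) and (2). Set
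$$
\boldsymbol\chi_h=\mathbf A\,\big(\xi_j'-\hat\kappa_j\mu+\varepsilon r\zeta_j\big)_{j\in[n]},
$$
where $\hat\kappa_j$ is the sample third moment and the $\zeta_j$ are fresh standard Gaussians.
3. As in [1, 2], form $M_j=\mathrm{sign}(\chi_{j1}\chi_{j2})\,\psi(|\chi_{j1}|,|\chi_{j2}|)$ and
$$
\tau_\alpha=\min\Big\{u\ge0:\frac{\#\{j:M_j<-u\}}{\#\{j:M_j>u\}\vee1}\le\alpha\Big\}.
$$
4. Return $\hat S=\{j:M_j>\tau_\alpha\}$.

The noise in step 2 can be arbitrarily small. It handles learners whose output consists almost entirely of the two removed terms.

**Theorem 3.** Let the observations be i.i.d. and let $m,n_0\to\infty$. Suppose that one of the following holds.

(i) Assumption 1 holds and $\mathbf A=\mathbf I$.

(ii) Assumption 3 holds and $S^c$ indexes the zero rows of $\mathbf A\mathbf B$. The matrix $\mathbf A$ has unit-norm rows and at most $k/2$ nonzero entries in each row and column. Its rows in $S^c$ are supported in $J$.

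Then, for every equivariant learner, Algorithm 1 satisfies
$$
|\hat S\cap S^c|\le\alpha|\hat S|+o_P(n_0). \tag{4}
$$
Consequently, if $\mathbb P(|\hat S|\ge cn_0)\to1$ for some $c>0$, then
$$
\mathsf{FDP}\le\alpha+o_P(1)\qquad\text{and}\qquad\limsup\mathsf{FDR}\le\alpha .
$$
The same holds with no condition on $|\hat S|$ if selections smaller than $cn$ are discarded.

The procedure of [1] has no probes and uses $\boldsymbol\chi_h=\boldsymbol\xi$. The proof of Theorem 3 shows that it also satisfies (4) if each half meets the conditions of Corollary 3.1. Under skewness it can fail.

**Proposition 2.** Let all features be null with a common law in $\mathcal P$ of nonzero skewness, and let $m/n$ tend to a positive constant. There is a network as in Example 2.1 for which the procedure of [1], with $\psi=\min$, selects at least $cn$ features with probability tending to one, for some $c>0$. For this network, $\boldsymbol\theta=\mathbf 0$ with probability tending to one when $R=[n]$.

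## 5 Discussion

*Summary of Contributions.* Up to a linear sample size, equivariance of the learner determines the form of the null law without invariance of the design. The only departures from centered Gaussian noise are memorization and a skewness bias. Both are observable, and removing them restores FDR control.

*Limitations and Future Directions.* We have not determined the best value of $\delta$. It matters in practice, since many probes make the learning problem harder. Theorem 2 describes the signal coordinates but gives no lower bound on power, and we report no experiments. Heavy tails, laws without a Gaussian component, estimated whitening maps and sublinear numbers of discoveries are not covered. Neither are optimizers that treat first-layer coordinates separately, such as Adam.

## Appendix A. Proofs

We write $O_*(a)$ for a random variable whose $L^q$ norm is $O(a)$ for every fixed $q$, and define $o_*(a)$ similarly. We use standard norm and singular value bounds for sub-Gaussian matrices [21]. We also use Gaussian hypercontractivity [22]: all finite $L^q$ norms of a Gaussian polynomial of bounded degree are comparable.

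### A.1 Representation of equivariant learners

**Lemma A.1.** Let $\mathbf X$ have rank $m<n$. Append an independent row $\mathbf x_{m+1}\sim\mathcal N(\mathbf 0,\mathbf I_n)$ to obtain $\bar{\mathbf X}$, and put $\mathbf G=\bar{\mathbf X}\bar{\mathbf X}^\top$. There is a measurable function $\mathbf c=\mathbf c(\mathbf G,\mathbf y,\omega)$, with $\omega$ independent of $(\bar{\mathbf X},\mathbf y)$, such that $(\mathbf X,\mathbf y,\boldsymbol\xi)\overset d=(\mathbf X,\mathbf y,\bar{\mathbf X}^\top\mathbf c)$.

*Proof.* Let $\mathbf G_0=\mathbf X\mathbf X^\top$. Run the learner on $([\mathbf G_0^{1/2},\mathbf 0],\mathbf y)$ with randomness $\omega$. Write the output as $(\mathbf a,\mathbf a')\in\mathbb R^m\times\mathbb R^{n-m}$. By equivariance, its law is invariant under rotations of $\mathbf a'$.

Now rotate $[\mathbf G_0^{1/2},\mathbf 0]$ to $\mathbf X$. Given the data, $\boldsymbol\xi$ has the law of
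$$
\mathbf X^\top\mathbf G_0^{-1/2}\mathbf a+\|\mathbf a'\|\frac{\mathbf v}{\|\mathbf v\|},\qquad \mathbf v=\mathbf x_{m+1}-\mathbf X^\top\mathbf G_0^{-1}\mathbf X\mathbf x_{m+1}.
$$
Both $\mathbf X\mathbf x_{m+1}$ and $\|\mathbf v\|$ are functions of $\mathbf G$. ∎

### A.2 A hidden Gaussian block

**Lemma A.2.** There is $\delta_1(\sigma)>0$ with the following property. Let $\mathbf V\in\mathbb R^{p\times n'}$ have independent entries with laws in $\mathcal P$, and let $N_0$ be even with $p\le N_0\le\delta_1n'$. Then $\mathbf V$ can be coupled with $(\mathbf E,\mathbf D)$ so that
$$
\mathbb P(\mathbf V\mathbf V^\top\ne\mathbf E+\mathbf D\mathbf D^\top)\to0\qquad(n'\to\infty).
$$
Here $\mathbf E$ is positive semidefinite, and $\mathbf D\in\mathbb R^{p\times N_0}$ is standard Gaussian and independent of $\mathbf E$.

*Proof.* Write $\mathbf V=\mathbf V_0+\sigma\mathbf Z$, with $\mathbf Z$ standard Gaussian and independent of $\mathbf V_0$. Given $\mathbf V_0$, rotate so that it vanishes outside its first $p$ columns. This shows that $\mathbf V\mathbf V^\top$ is the sum of a positive semidefinite matrix and an independent matrix $\sigma^2\mathbf W$, where $\mathbf W$ is standard Wishart with $n'-p$ degrees of freedom. It suffices to decompose $\sigma^2\mathbf W$ up to $o(1)$ in total variation and then take a maximal coupling.

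*Step 1: A signed deconvolution.* Put $h=N_0/2$, $b=(n'-p)/2-h$ and $\tau=1-\sigma^2$. We use two facts about the polynomial ${}_1F_1(-h;b;\cdot)$ of a real symmetric matrix argument. Both hold for $2b>p-1$.

First, by [23, Theorem 7.3.4 and Corollary 7.3.5], for $\mathbf T\succeq0$,
$$
\int_{\mathbf E\succ0}e^{-\mathrm{tr}(\mathbf I+\mathbf T)\mathbf E}(\det\mathbf E)^{b-\frac{p+1}2}\,{}_1F_1(-h;b;\tau\mathbf E)\,d\mathbf E
=\Gamma_p(b)\frac{\det(\mathbf I-\tau(\mathbf I+\mathbf T)^{-1})^h}{\det(\mathbf I+\mathbf T)^{b}}. \tag{5}
$$
Second, let $\mathbf E$ have eigenvalues $e_1,\dots,e_p$. The Laguerre case of Kaneko's formula at $\beta=4$ [24–26] states that, for a constant $C>0$,
$$
{}_1F_1(-h;b;\mathbf E)=C\int_{(0,\infty)^h}\prod_{i,l}(\lambda_l-e_i)\prod_{l<l'}(\lambda_l-\lambda_{l'})^4\prod_l\lambda_l^{2b-p}e^{-2\lambda_l}\,d\boldsymbol\lambda. \tag{6}
$$

Let $\pi$ be the signed measure whose density is the integrand of (5) at $\mathbf T=\mathbf 0$, divided by $\Gamma_p(b)\sigma^{2ph}$. Its Laplace transform is
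$$
\det(\mathbf I+\mathbf T)^{-(b+h)}\det(\mathbf I+\mathbf T/\sigma^2)^h .
$$
So $\pi$ has total mass one, and its convolution with the law of $\mathbf D\mathbf D^\top/(2\sigma^2)$ is the law of $\mathbf W/2$. It remains to show that the negative part of $\pi$ has mass $o(1)$. Its normalized positive part then serves as the law of the remainder, up to the factor $2\sigma^2$.

By (6), the eigenvalue density of $\pi$ is a marginal of a signed density that is a positive multiple of
$$
\prod_{i,l}(\lambda_l-\tau e_i)\prod_{i<i'}|e_i-e_{i'}|\prod_{l<l'}(\lambda_l-\lambda_{l'})^4\prod_ie_i^{\,b-\frac{p+1}2}e^{-e_i}\prod_l\lambda_l^{2b-p}e^{-2\lambda_l}. \tag{7}
$$

*Step 2: A weighted polynomial inequality.* We need a bound of the type studied in [27]. For $\epsilon\in(0,1)$ there is $c>0$ such that, for large $a$ and every polynomial $P$ of degree $d\le ca$,
$$
\int_{x>0,\,|x-1|>\epsilon}|P(x)|x^ae^{-ax}dx\le e^{-ca}\int_0^\infty|P(x)|x^ae^{-ax}dx. \tag{8}
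$$
To prove it, expand $P$ in Legendre polynomials on $I=[1-\epsilon/4,1+\epsilon/4]$. This gives
$$
|P(x)|\le\Big(\frac{C(1+|x-1|)}{\epsilon}\Big)^d\frac1{|I|}\int_I|P|,
$$
with $C$ absolute. The function $x-1-\log x$ is at most $\epsilon^2/16$ on $I$, and at least $\epsilon|x-1|/4$ when $|x-1|>\epsilon$. Hence the ratio of the two integrals in (8) is at most
$$
\frac1{|I|}\int_{|u|>\epsilon}\Big(\frac{C(1+|u|)}{\epsilon}\Big)^de^{-a\epsilon|u|/4+a\epsilon^2/16}\,du .
$$
For small $c$ and large $a$, this is at most $e^{-ca}$.

*Step 3: Positivity.* Choose $\epsilon$ with $\tau(1+2\epsilon)<1-2\epsilon$. Fix all variables in (7) but one. In the remaining variable, the absolute value of (7) is the modulus of a polynomial of degree at most $3N_0$, times a gamma weight with mode in $[b-p,b]$.

For small $\delta_1$, we may apply (8) to each variable after rescaling. Hence all but a fraction $\rho=(p+h)e^{-c'n'}$ of the total variation of (7) lies in the box $[(1-2\epsilon)b,(1+2\epsilon)b]^{p+h}$. On this box, (7) is nonnegative.

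If the negative mass is $x$, the total variation is $1+2x$. Therefore $x\le\rho(1+2x)$, and $x\to0$. Taking a marginal does not increase the negative mass. ∎

### A.3 A posterior central limit theorem in all directions

Let $\mathbf Y\in\mathbb R^{(m+1)\times N}$ have independent entries. For $j\le k$, the first $m$ entries of column $j$ have law $\nu_j\in\mathcal P$, with third moment $\kappa_j$. All other entries are standard Gaussian.

Let $\mathbf O$ be an independent Haar orthogonal matrix. Put $\mathbf Z=\mathbf Y\mathbf O$, with rows $\mathbf z_i$, and $\mathbf u_j=\mathbf O^\top\mathbf e_j$. Then $Y_{ij}=\langle\mathbf z_i,\mathbf u_j\rangle$. For a unit vector $\mathbf v$ and $i\le m$, define
$$
\gamma_i(\mathbf v)=\frac{\langle\mathbf z_i,\mathbf v\rangle}{\sqrt N},\qquad\beta_i=\frac{\|\mathbf z_i\|^2}N-1,\qquad\mu(\mathbf v)=\frac12\sum_{i\le m}\beta_i\gamma_i(\mathbf v).
$$

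**Lemma A.3.** Let $N\to\infty$ with $m\le N/(4k^3K)$, and fix integers $a_1,\dots,a_k\ge0$. Simultaneously for all unit vectors $\mathbf v_1,\dots,\mathbf v_k$,
$$
\left|\mathbb E\Big[\prod_j\mathrm{He}_{a_j}\big(\sqrt N\langle\mathbf u_j,\mathbf v_j\rangle\big)\,\Big|\,\mathbf Z\Big]-\prod_j\big(\kappa_j\mu(\mathbf v_j)\big)^{a_j}\right|
\le o_P(1)+O_P(1)\max_{j:\,a_j\ge3}\|\boldsymbol\gamma(\mathbf v_j)\|_\infty .
$$
The $o_P$ and $O_P$ terms do not depend on the $\mathbf v_j$, and an empty maximum is zero. Moreover, the supremum over the $\mathbf v_j$ of the absolute conditional expectation has bounded mean.

*Proof.* Under a reference law $\mathbb P_0$, let $\mathbf Z$ be standard Gaussian and independent of the uniform frame $\mathbf U=(\mathbf u_1,\dots,\mathbf u_k)$. The true law of $(\mathbf Z,\mathbf U)$ has density
$$
\Lambda(\mathbf U)=\prod_{i\le m}\prod_{j\le k}\frac{d\nu_j}{d\Phi}(\langle\mathbf z_i,\mathbf u_j\rangle).
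$$
The conditional expectation equals $\mathcal T/\mathcal Z$, where
$$
\mathcal Z=\int\Lambda\,d\mathbf U,\qquad\mathcal T=\int\Lambda\prod_j\mathrm{He}_{a_j}\big(\sqrt N\langle\mathbf u_j,\mathbf v_j\rangle\big)\,d\mathbf U .
$$
We work under $\mathbb P_0$ until the last step. All bounds are uniform in the $\mathbf v_j$.

*Step 1: Truncation.* Let $\Lambda_d$ be the component of $\Lambda$ of Hermite degree $d$ in $\mathbf Z$. Put $\lambda_d=\mathbb E_0\Lambda_d^2$, which does not depend on $\mathbf U$. Each $d\nu_j/d\Phi$ has no component of degree one or two. Hence, for $x\in[0,1]$,
$$
\sum_d\lambda_dx^d\le(1+Kx^3)^{km}\le\exp\big(Nx^3/(4k^2)\big). \tag{9}
$$
For two frames, put $x=\|\mathbf U^\top\mathbf U'\|$. The correlation between the corresponding chaoses of degree $d$ is given by the $d$-th tensor power of the cross-covariance. Thus
$$
\big|\mathbb E_{\mathbf Z}[\Lambda_d(\mathbf U)\Lambda_d(\mathbf U')]\big|\le\lambda_dx^d .
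$$
For independent uniform frames, $\mathbb P(x>u)\le2k^2e^{-Nu^2/(2k^2)}$. By (9), the event $x>N^{-2/5}$ contributes $O(e^{-cN^{1/5}})$ to $\mathbb E\sum_d\lambda_dx^d$. On its complement, comparison with (9) at $N^{-1/3}$ gives $\sum_{d\ge D}\lambda_dx^d\le CN^{-D/15}$. For each fixed $D$, therefore,
$$
\mathbb E\sum_{d\ge D}\lambda_dx^d=O(N^{-D/15}). \tag{10}
$$
With $D=1$, this shows that $\mathcal Z\to1$ in $L^2(\mathbb P_0)$.

A monomial of degree $e$ in the test polynomial is $N^{e/2}$ times the inner product of two unit tensors. One is formed from the $\mathbf v_j$, and the other, $\mathbf t(\mathbf U)$, from the $\mathbf u_j$. Its integral against $\sum_{d\ge D}\Lambda_d$ is at most
$$
N^{e/2}\Big\|\int\sum_{d\ge D}\Lambda_d(\mathbf U)\,\mathbf t(\mathbf U)\,d\mathbf U\Big\|_{\rm HS}.
$$
By (10), this has second moment $O(N^{e-D/15})$. For a large fixed $D$, we may thus replace $\Lambda$ by $\sum_{d<D}\Lambda_d$ in $\mathcal T$, with a uniform error that vanishes in $L^2$.

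*Step 2: Expansion in graphs.* Let $:\!P\!:\;=e^{-\Delta/2}P$ denote Wick ordering in $\mathbf Z$. Expand $\sum_{d<D}\Lambda_d$ in Hermite polynomials. Each term involves boundedly many distinct observations, which we call *vertices*. A vertex with label $i$ carries a factor
$$
\prod_j\frac{\mathbb E_{\nu_j}\mathrm{He}_{p_j}}{p_j!}\ :\!\prod_j\langle\mathbf z_i,\mathbf u_j\rangle^{p_j}\!:
$$
in which each $p_j$ is zero or at least three, and not all are zero. We say that the vertex has $p_j$ half-edges of color $j$.

Wick ordering is linear, so we can integrate over $\mathbf U$ first. The orthogonal Weingarten formula [28] states that
$$
\int\prod_l\langle\mathbf f_l,\sqrt N\mathbf u_{j_l}\rangle\,d\mathbf U=\sum_{\text{pairings}}\big(\mathbb 1\{\text{paired colors agree}\}+O(1/N)\big)\prod_{\text{pairs }\{l,l'\}}\langle\mathbf f_l,\mathbf f_{l'}\rangle,
$$
with coefficients that do not depend on the $\mathbf f_l$. Apply it to the vectors $\mathbf z_i/\sqrt N$ and $\mathbf v_j$.

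A pairing produces *edges* $\langle\mathbf z_i,\mathbf z_{i'}\rangle/N$, loops included, and *legs* $\gamma_i(\mathbf v_j)$. It also produces bounded scalars $\langle\mathbf v_j,\mathbf v_{j'}\rangle$. So the truncated $\mathcal T$ is a finite sum
$$
\sum_\Gamma\big(c_\Gamma+O(1/N)\big)F_\Gamma,\qquad F_\Gamma=\sum_{\text{distinct labels}}:\!\prod\text{edges}\prod\text{legs}\!: ,
$$
over multigraphs in which each vertex has total degree at least three.

The bounded coefficients $c_\Gamma$ are those obtained by treating the $\sqrt N\mathbf u_j$ as independent standard Gaussian vectors. Since the test functions are Hermite polynomials, they come only from pairings that respect colors and have exactly $a_j$ legs of color $j$.

*Step 3: Power counting.* Pull the legs out of the Wick product by repeated use of
$$
:\!\gamma_i(\mathbf v)P\!:\;=\gamma_i(\mathbf v):\!P\!:-\,N^{-1/2}:\!\langle\mathbf v,\nabla_{\mathbf z_i}P\rangle\!: .
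$$
Each correction term has a factor $O(1/N)$ and lowers the total degree of one vertex by two. It preserves the other degrees, since a differentiated edge becomes a leg at its other end.

Thus $F_\Gamma$ is a bounded combination of finitely many terms
$$
N^{-\sum l}\sum_{\text{distinct labels}}\Big(\prod\text{legs}\Big)H,\qquad H=\;:\!\prod\text{edges}\!: . \tag{11}
$$
Each vertex has $d$ edge ends, $e$ legs and $l$ corrections, with $d+e+2l\ge3$.

The coefficient tensor of $H$ is a tensor product of copies of $\mathbf I_N/N$, one per edge. Hence $\mathbb E_0H^2\le C\prod N^{-d/2}$, where the product is over vertices. Two labelings give orthogonal $H$ unless the vertices with $d>0$ carry the same set of labels.

Let $V_0,V_1,V_2$ be the vertices with $e=0$, $e=1$ and $e\ge2$. We have $\|\boldsymbol\gamma(\mathbf v)\|\le\|\mathbf Z\|/\sqrt N=O_*(1)$. Apply Cauchy–Schwarz over the labels of $V_1$ and the triangle inequality over those of $V_2$. The sum in (11) is then at most
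$$
O_*(1)\max_{\text{labels of }V_2}\Big(\sum_{\text{labels of }V_1}\Big(\sum_{\text{labels of }V_0}H\Big)^2\Big)^{1/2}.
$$
This expression does not involve the $\mathbf v_j$. Orthogonality bounds the mean of the quantity under the root. By hypercontractivity, the maximum costs at most a factor $N^{1/8}$.

So (11) is $O_*(N^{1/8+\sum\rho})$, where each vertex contributes the following exponent $\rho$.

| Vertex | $\rho$ | $\rho=0$ exactly when |
|---|---|---|
| $e=0,\ d=0$ | $1-l$ | never |
| $e=0,\ d>0$ | $\frac12-\frac d4-l$ | never |
| $e=1$ | $\frac12-\frac d4-l$ | $d=2,\ l=0$ |
| $e\ge2$ | $-\frac d4-l$ | $d=l=0,\ e\ge3$ |

In every other case, $d+e+2l\ge3$ gives $\rho\le-1/4$.

Hence (11) is $O_*(N^{-1/8})$ unless there are no corrections and $\Gamma$ is a disjoint union of two kinds of components. These are *stars*, meaning isolated vertices with at least three legs, and *cycles* with one leg at each vertex.

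*Step 4: Stars and cycles.* Put $\mathbf P_i=(\mathbf z_i\mathbf z_i^\top-\mathbf I)/N$. The Wick-ordered edge product of a cycle is $\mathrm{tr}(\mathbf P_{i_1}\cdots\mathbf P_{i_q})$.

Let $\mathbf M$ have entries $\mathrm{tr}(\mathbf P_i\mathbf P_{i'})\mathbb 1\{i\ne i'\}$. We claim that $\|\mathbf M\|=o_*(1)$. Its entries are $O_*(1/N)$, so closed walks with at most three distinct labels contribute $O(1/N)$ to $\mathbb E_0\mathrm{tr}\,\mathbf M^4$. The covariance operator of $\mathbf P_i$ on symmetric matrices is $2/N^2$ times the identity. A walk with four distinct labels therefore has mean $(2/N^2)^4N(N+1)/2$. So $\mathbb E_0\mathrm{tr}\,\mathbf M^4=O(1/N)$, and hypercontractivity gives the claim.

Suppose that $\Gamma$ has $n_\Gamma$ vertices. Assign each $i\le m$ independently and uniformly to one vertex. The sum over distinct labels is $n_\Gamma^{n_\Gamma}$ times the average of the sums in which each vertex uses only its assigned labels. Each such sum factorizes over components, and we bound the factors as follows.

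- A star is at most $O_*(1)\|\boldsymbol\gamma(\mathbf v_j)\|_\infty$, for the color $j$ of any of its legs.
- A loop is at most $\|\boldsymbol\gamma\|\,\|\boldsymbol\beta\|=O_*(1)$.
- A cycle of length two is at most $O_*(1)\|\mathbf M\|=o_*(1)$.
- A longer cycle is the trace of a product of at least three matrices $\mathbf P=\sum_{i\in I}\gamma_i(\mathbf v_j)\mathbf P_i$. These satisfy
$$
\|\mathbf P\|\le\|\boldsymbol\gamma(\mathbf v_j)\|_\infty\frac{\|\mathbf Z\|^2+m}N,\qquad\|\mathbf P\|_{\rm HS}^2\le\|\boldsymbol\gamma(\mathbf v_j)\|^2\big(\max_i\mathrm{tr}\,\mathbf P_i^2+\|\mathbf M\|\big).
$$
So the cycle is at most $O_*(1)\|\boldsymbol\gamma(\mathbf v_j)\|_\infty$, for the color $j$ of any of its legs.

In particular, every $F_\Gamma$ is $O_*(1)$, and the $O(1/N)$ coefficients are negligible.

Consider a pairing that contributes to $c_\Gamma$. A vertex of degree three has a single color, so each cycle has a single color. A star or a cycle of length at least three therefore uses at least three legs of one color $j$, which forces $a_j\ge3$. Such graphs are absorbed by the error term of the lemma.

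*Step 5: The main term.* Only graphs consisting of loops remain, with $a_j$ loops of color $j$. Each vertex has coefficient $\kappa_j/6$ and three choices of the half-edge that forms its leg. The $a_j!$ assignments of legs cancel the factor $1/a_j!$ that arises from ordering the vertices.

Since $\max_i|\beta_i\gamma_i|=o_*(1)$ and $\sum_i|\beta_i\gamma_i|=O_*(1)$, we may drop the requirement of distinct labels. The result is $\prod_j(\kappa_j\mu(\mathbf v_j))^{a_j}+o_*(1)$.

Finally, the true law of $\mathbf Z$ has density $\mathcal Z$ with respect to $\mathbb P_0$, and $\mathcal Z\to1$ in $L^2$. So the bounds in probability transfer to $\mathcal T/\mathcal Z$ under the true law. Also $\mathbb E\sup|\mathcal T/\mathcal Z|\le\mathbb E_0\sup|\mathcal T|=O(1)$. ∎

### A.4 Proof of Theorem 1

By Lemma A.1 and scale invariance, we may assume that $\xi_j=\langle\mathbf X_j,\mathbf c\rangle$ with $\|\mathbf c\|=1$. Here $\mathbf X_j\in\mathbb R^{m+1}$ is column $j$ of $\bar{\mathbf X}$. We pad vectors in $\mathbb R^m$ with a zero when needed.

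Put $\mathbf G_R=\sum_{j\in R}\mathbf X_j\mathbf X_j^\top$. Then $r^2=\mathbf c^\top\mathbf G_R\mathbf c/n_R$, and $\mathbf g$ consists of the first $m$ coordinates of $\mathbf G_R\mathbf c/n_R$.

Order $R$ by $\kappa_j^2$ and deal it cyclically into blocks $R_1,\dots,R_{k+1}$. The average of $\kappa_j^2$ over each block is $\bar\kappa^2+o(1)$. Let $N_0$ be the largest even integer not exceeding $\delta_1\min_t|R_t|$. Choose $\delta$ so that $m+1\le N_0/(4k^3K)$ for large $n_R$.

Apply Lemma A.2 to each block, with independent auxiliary randomness, to obtain $(\mathbf E_t,\mathbf D_t)$. With $\mathbf H_t=\mathbf D_t\mathbf D_t^\top/N_0$, define
$$
Q_t(\mathbf a)=\mathbf a^\top\mathbf H_t\mathbf a,\qquad\mathbf g_t(\mathbf a)=\big((\mathbf H_t\mathbf a)_i\big)_{i\le m},\qquad\mu_t(\mathbf a)=\tfrac12\langle\boldsymbol\beta_t,\mathbf g_t(\mathbf a)\rangle,
$$
where $\boldsymbol\beta_t=((\mathbf H_t)_{ii}-1)_{i\le m}$.

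When we work with block $t$, we replace its Gram matrix by $\mathbf E_t+\mathbf D_t\mathbf D_t^\top$ inside $\mathbf G$ and $\mathbf G_R$. This changes nothing outside an event of vanishing probability. Statements in probability obtained from different blocks can therefore be combined.

Let $T$ be a tuple of at most $k$ null features outside $R_t$. Put $\mathbf Y=[(\mathbf X_j)_{j\in T},\mathbf D_t]$ and $N=N_0+|T|$, and form $\mathbf Z$ as in Section A.3. Let $\mathcal F_T$ be generated by $\mathbf Z$, $\mathbf E_t$, the columns outside $R_t\cup T$, $\mathbf y$ and $\omega$. The generators other than $\mathbf Z$ are jointly independent of $(\mathbf Y,\mathbf O)$. The matrices $\mathbf H'=\mathbf Y\mathbf Y^\top/N$ and $\mathbf G$ are $\mathcal F_T$-measurable, and hence so is $\mathbf c$.

The estimates below hold along every sequence of tuples, so they are uniform in $T$.

**Lemma A.4.** For $j\in T$, let $\mathbf a_j$ be $\mathcal F_T$-measurable with $\|\mathbf a_j\|=O_*(1)$, and put $w_j=\langle\mathbf X_j,\mathbf a_j\rangle$.

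(i) We have $w_j=O_*(1)$. Replacing $\mathbf H_t$ by $\mathbf H'$ changes $Q_t(\mathbf a_j)$, $\mathbf g_t(\mathbf a_j)$ and $\mu_t(\mathbf a_j)$ by $o_*(1)$ in Euclidean norm.

(ii) For distinct $j,l\in T$, we have $\mathbb E[F_jF_l]\to0$ for each of the two choices
$$
F_j=w_j-\kappa_j\mu_t(\mathbf a_j),\qquad F_j=w_j^2-Q_t(\mathbf a_j)-\kappa_j^2\mu_t(\mathbf a_j)^2 .
$$

(iii) Suppose that $\|\mathbf g_t(\mathbf a_j)\|_\infty=o_P(1)$ for all $j\in T$. Then the law of $(w_j)$ given $\mathcal F_T$ is within $o_P(1)$, in bounded Lipschitz distance, of $\bigotimes_j\mathcal N(\kappa_j\mu_t(\mathbf a_j),Q_t(\mathbf a_j))$. For this part, $\|\mathbf a_j\|=O_P(1)$ suffices.

*Proof.* Let $\mathbf v_j$ be the direction of $\mathbf Z^\top\mathbf a_j$, and let $q_j=(\mathbf a_j^\top\mathbf H'\mathbf a_j)^{1/2}=O_*(1)$. Then
$$
w_j=q_j\sqrt N\langle\mathbf u_j,\mathbf v_j\rangle,\qquad q_j\gamma_i(\mathbf v_j)=(\mathbf H'\mathbf a_j)_i .
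$$
The last assertion of Lemma A.3 bounds all even moments of $\sqrt N\langle\mathbf u_j,\mathbf v_j\rangle$. Hence $w_j=O_*(1)$.

The same bound applies to $\langle\mathbf X_l,\mathbf a_j\rangle$ for $l\in T$, and $\|\mathbf X_l\|=O_*(\sqrt N)$. So $\|(\mathbf H'-\mathbf H_t)\mathbf a_j\|=O_*(N^{-1/2})$. The diagonal of $\mathbf H'-\mathbf H_t$ also has Euclidean norm $O_*(N^{-1/2})$. This proves (i), and we may now use $\mathbf H'$ in place of $\mathbf H_t$.

For (ii), Lemma A.3 with exponents at most two gives $\mathbb E[F_jF_l\mid\mathcal F_T]=o_P(1)$. By (i), this conditional expectation is bounded in $L^2$, so its mean vanishes.

For (iii), Lemma A.3 gives convergence of all conditional mixed moments on the event that the $q_j$ exceed a fixed $\epsilon>0$. The method of moments applies along subsequences. A coordinate with $q_j\le\epsilon$ has size $\epsilon\,O_P(1)$ under both laws and can be omitted. Now let $\epsilon\downarrow0$. Vectors with $\|\mathbf a_j\|=O_P(1)$ are handled by truncation. ∎

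*Step 1: Laws of large numbers.* Fix $t\ne t'$. Call a random vector $\mathbf a$ *stable* if $\|\mathbf a\|=O_*(1)$ and, uniformly over pairs $T\subset R_{t'}$, it is within $o_*(n_R^{-1/2})$ of an $\mathcal F_T$-measurable vector. Such a replacement changes $\langle\mathbf X_j,\mathbf a\rangle$ by $o_*(1)$.

Expanding the second moment of an average and using Lemma A.4(ii), we obtain for stable $\mathbf a$:
$$
\begin{aligned}
\mathrm{avg}_{R_{t'}}\,\kappa_j\langle\mathbf X_j,\mathbf a\rangle&=\bar\kappa^2\mu_t(\mathbf a)+o_P(1),\\
\mathrm{avg}_{R_{t'}}\langle\mathbf X_j,\mathbf a\rangle^2&=Q_t(\mathbf a)+\bar\kappa^2\mu_t(\mathbf a)^2+o_P(1).
\end{aligned}\tag{12}
$$

*Step 2: The hidden alignments are observable.* For $i\le m$, let
$$
h_i=\mathrm{avg}_{R_{t'}}x_{ij}\xi_j-(\mathbf H_t\mathbf c)_i .
$$
Then $\|\mathbf h\|=O_*(1)$. For a pair $T\subset R_{t'}$, omit its two terms from the average and replace $\mathbf H_t$ by $\mathbf H'$. The resulting vector is $\mathcal F_T$-measurable. By Lemma A.4(i), it differs from $\mathbf h$ by $O_*(\sqrt{\log n_R}/n_R)$ in sup norm. Hence $\mathbf a=(h_i^3)_{i\le m}$ is stable.

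Apply the second line of (12) to $\mathbf c+\mathbf a$ and $\mathbf c-\mathbf a$, and subtract:
$$
\sum_ih_i^4=\bar\kappa^2\mu_t(\mathbf c)\mu_t(\mathbf a)+o_P(1).
$$
We have $|\mu_t(\mathbf a)|\le\|\mathbf h\|^3\|\mathbf H_t\boldsymbol\beta_t\|_\infty$. If $\mathbf d_i$ are the rows of $\mathbf D_t$, then
$$
(\mathbf H_t\boldsymbol\beta_t)_i=(\mathbf H_t)_{ii}\beta_{t,i}+\frac1{N_0}\Big\langle\mathbf d_i,\sum_{l\ne i}\beta_{t,l}\mathbf d_l\Big\rangle. \tag{13}
$$
Given the other rows, the last term is centered Gaussian. Its standard deviation is at most $\|\mathbf D_t\|\|\boldsymbol\beta_t\|/N_0=O_P(n_R^{-1/2})$. Thus (13) is $O_P(\sqrt{\log n_R/n_R})$ uniformly in $i$, and $\|\mathbf h\|_\infty=o_P(1)$.

So the alignments computed on block $t'$ agree with $\mathbf g_t(\mathbf c)$ whenever $t\ne t'$. There are at least three blocks. Comparison with a third block shows that all the $\mathbf g_t(\mathbf c)$ agree with each other, and hence with the alignments on every block. For all $t$,
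$$
\|\mathbf g-\mathbf g_t(\mathbf c)\|_\infty=o_P(1). \tag{14}
$$

*Step 3: The corrections.* Since $\mathbf G_R\succeq\mathbf D_t\mathbf D_t^\top$, the spectrum of $\mathbf G_R/n_R$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Redefine $\boldsymbol\theta=\mathbf 0$ when it does not.

On this event, $r\asymp1$ and $\|\mathbf g\|=O(1)$. So $\boldsymbol\theta$ has $O(n_R^{1/4})$ nonzero entries, $\|\boldsymbol\theta\|=O(1)$ and $\|\boldsymbol\theta\|_1=O(n_R^{1/8})$.

Put $\mathbf c'=\mathbf c-\boldsymbol\theta$, so that $\xi_j'=\langle\mathbf X_j,\mathbf c'\rangle$. The entries of $\mathbf H_t-\mathbf I$ are uniformly $O_P(\sqrt{\log n_R/n_R})$. By (14),
$$
\|\mathbf g_t(\mathbf c')\|_\infty\le\|\mathbf g_t(\mathbf c)-\mathbf g\|_\infty+\|\mathbf g-\boldsymbol\theta\|_\infty+\|(\mathbf H_t-\mathbf I)\boldsymbol\theta\|_\infty=o_P(1). \tag{15}
$$
If $\|\mathbf g\|_\infty/r=o_P(1)$, then (15) also holds with $\boldsymbol\theta=\mathbf 0$, and the rest of the proof is unchanged.

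For pairs $T\subset R_{t'}$, the matrix $\mathbf G_R$ is $\mathcal F_T$-measurable. Hence so is $\mathbf c'$, and (12) applies to it. The left sides of (12) do not depend on $t$. Comparison with a third block extends (12) to $t'=t$, and so to averages over $R$.

If $\bar\kappa$ is bounded away from zero, it follows that $\mu=\mu_t(\mathbf c')+o_P(1)$. Since $s^2=\mathrm{avg}_R(\xi_j')^2-\bar\kappa^2\mu^2$, both cases of Assumption 2 give
$$
\kappa_j\mu=\kappa_j\mu_t(\mathbf c')+o_P(1),\qquad s^2=Q_t(\mathbf c')+o_P(1). \tag{16}
$$
In particular, $s/r$ and $\mu/r$ are $O_P(1)$.

*Step 4: Conclusion.* Given a $k$-tuple $T$, choose a block $R_t$ that it avoids. The matrix
$$
\mathbf G_R+\sum_{j\in T\setminus R}\mathbf X_j\mathbf X_j^\top
$$
is $\mathcal F_T$-measurable. Use it in place of $\mathbf G_R$ to define $r^T$, $\mathbf g^T$ and $\boldsymbol\theta^T$. By Lemma A.4(i),
$$
|r^T-r|+\|\mathbf g^T-\mathbf g\|_\infty=O_P(\sqrt{\log n_R}/n_R).
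$$
Both thresholded vectors have $O(n_R^{1/4})$ nonzero entries. Hence the measurable vector $\mathbf a=\mathbf c-\boldsymbol\theta^T$ satisfies $\|\mathbf a-\mathbf c'\|=o_P(n_R^{-1/2})$. By (15) and (16), for $j\in T$,
$$
\tilde\xi_j=\langle\mathbf X_j,\mathbf a\rangle-\kappa_j\mu_t(\mathbf a)+o_P(1),\qquad s^2=Q_t(\mathbf a)+o_P(1),\qquad\|\mathbf g_t(\mathbf a)\|_\infty=o_P(1). \tag{17}
$$
Both $r$ and $s$ are within $o_P(1)$ of $\mathcal F_T$-measurable variables, and $r\asymp1$ with probability tending to one. Lemma A.4(iii) and tightness now give (3). ∎

### A.5 Proof of Theorem 2

Keep the construction of Section A.4, with $t=1$. Writing $\mathbf u_i=\mathbf B^\top\mathbf x_i$, define
$$
\boldsymbol\eta=\sum_{i\le m}(\mathbf H_1\mathbf c')_i\,\nabla\ell(y_i,\mathbf u_i).
$$
Fix a sequence of tuples $T\subset J\setminus R$. Put $\boldsymbol\Delta_i=\sum_{j\in T}\mathbf b_jx_{ij}$ and $\mathbf u_i^\circ=\mathbf u_i-\boldsymbol\Delta_i$. Then $\max_i\|\boldsymbol\Delta_i\|=o_P(1)$.

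Let $\mathbb P^\circ$ be the law under which $y_i$ is drawn from $p(\cdot\mid\mathbf u_i^\circ)$. Under $\mathbb P^\circ$, the features in $R\cup T$ satisfy Assumption 1. So (17) holds for the vector $\mathbf a$ of Step 4.

Let $\Lambda=d\mathbb P/d\mathbb P^\circ$. Expansion around $\mathbf u_i$ gives, under $\mathbb P$,
$$
\log\Lambda=\sum_i\boldsymbol\Delta_i^\top\nabla\ell(y_i,\mathbf u_i)+O_P(1).
$$
The sum has mean zero and bounded variance. Thus $\Lambda$ is tight under $\mathbb P$, and $\mathbb P$ is contiguous to $\mathbb P^\circ$.

Under $\mathbb P^\circ$, the columns in $T$ are independent of all $(y_i,\mathbf u_i^\circ)$. Expand around $\mathbf u_i^\circ$. The quadratic term is within $O_P(m^{-1/2})$ of its conditional mean $C$, and the cubic remainder is $O_P(m^{-1/2})$. Hence
$$
\log\Lambda=\sum_{j\in T}\langle\mathbf X_j,\mathbf f_j\rangle+C+o_P(1),\qquad \mathbf f_j=\big(\mathbf b_j^\top\nabla\ell(y_i,\mathbf u_i^\circ)\big)_{i\le m}.
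$$
Here $C$ and $\mathbf f_j$ are $\mathcal F_T$-measurable, and $C$ and $\|\mathbf f_j\|$ are tight.

We next check that $\|\mathbf f_j\|_\infty=o_P(1)$. It suffices to show that the squared score is uniformly integrable, uniformly in $\mathbf u$. For a coordinate direction $\mathbf e$ and $|x|\le1$, Assumption 3(iii) gives
$$
\ell(y,\mathbf u+x\mathbf e)-\ell(y,\mathbf u)\ge x\,\partial_{\mathbf e}\ell-Lx^2/2 .
$$
The exponential of the left side has mean one. Take $x=\pm z^{-1/2}$ and apply Markov's inequality to obtain
$$
\mathbb P\big(|\partial_{\mathbf e}\ell|>z\mid\mathbf u\big)\le\mathbb P(L>z^{3/2}\mid\mathbf u)+2e^{-\sqrt z/2}=O(z^{-3}).
$$
This gives the required uniform integrability. Since $\mathbf f_j$ is independent of $\mathbf D_1$, it follows that
$$
\|\mathbf g_1(\mathbf f_j)\|_\infty\le\|\mathbf f_j\|_\infty+O_P(\sqrt{\log n_R/n_R})=o_P(1).
$$

Put $w_j=\langle\mathbf X_j,\mathbf a\rangle$ and $w_j'=\langle\mathbf X_j,\mathbf f_j\rangle$. Apply Lemma A.4(iii) with an arbitrary linear combination of $\mathbf a$ and $\mathbf f_j$ in column $j$. Under $\mathbb P^\circ$ and given $\mathcal F_T$, the pairs $(w_j,w_j')$ are then asymptotically independent and Gaussian. The covariance of $w_j$ and $w_j'$ is $\mathbf f_j^\top\mathbf H_1\mathbf a$.

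Let $\Theta$ collect these means and covariances together with $r$ and $C$. Pass to a subsequence along which $\Theta$ converges in law. By Le Cam's third lemma [29, Theorem 6.6], the limit of $(\mathbf w,\mathbf w',\Theta)$ under $\mathbb P$ is its limit under $\mathbb P^\circ$ tilted by $\exp(\sum_jw_j'+C)$.

Given $\Theta$, this tilt shifts $w_j$ by its covariance with $w_j'$. It preserves Gaussianity, independence and the variances. Moreover, (17) remains true under $\mathbb P$ by contiguity.

Finally,
$$
\sum_i\|\nabla\ell(y_i,\mathbf u_i)-\nabla\ell(y_i,\mathbf u_i^\circ)\|^2=O_P(1),
$$
while $\|\mathbf b_j\|\to0$ and $\|\mathbf a-\mathbf c'\|=o_P(1)$. So the shift is $\mathbf f_j^\top\mathbf H_1\mathbf a=\mathbf b_j^\top\boldsymbol\eta+o_P(1)$, which proves the theorem. ∎

### A.6 Proof of Theorem 3

On each half, the probes satisfy Assumption 2. Also $(\hat\kappa_j-\kappa_j)\mu/r=o_P(1)$ along every sequence of features under consideration. For null $j$, put
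$$
z_{jh}=\chi_{jh}\big/(s_h^2+\varepsilon^2r_h^2)^{1/2}.
$$
Apply Theorem 1 in case (i) and Theorem 2 in case (ii). In the latter, the signal term vanishes because row $j$ of $\mathbf A\mathbf B$ is zero. The two halves are independent. Hence
$$
(z_{j1},z_{j2},z_{l1},z_{l2})\overset d\to\mathcal N(\mathbf 0,\mathbf I_4)
$$
uniformly over null pairs whose rows of $\mathbf A$ have disjoint supports. These are all but $O(n_0)$ of the pairs. By Chebyshev's inequality, the fraction of null points $(z_{j1},z_{j2})$ in any fixed rectangle converges to its Gaussian mass.

We now use the grid argument of [1]. Divide each quadrant into $L^2$ open cells of equal mass, using the quantiles of $|\mathcal N(0,1)|$. For any $a_1,a_2,u\ge0$, the set
$$
\{\psi(a_1|z_1|,a_2|z_2|)>u\}
$$
is increasing in $(|z_1|,|z_2|)$ and is the same in all four quadrants. On each of the $2L-1$ diagonals of a quadrant, at most one cell meets both this set and its complement.

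Writing $V^\pm(u)=\#\{j\in S^c:\pm M_j>u\}$, we get
$$
\sup_{u\ge0}|V^+(u)-V^-(u)|\le\big(2/L+o_P(1)\big)n_0 .
$$
Since $L$ is arbitrary, the left side is $o_P(n_0)$. By the definition of the threshold, $V^-(\tau_\alpha)\le\alpha(|\hat S|\vee1)$. This proves (4). Dividing by $|\hat S|\ge cn_0$ and using $\mathsf{FDP}\le1$ gives the remaining claims. ∎

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Choose a 1-Lipschitz function $h$ with $\int h\,d\nu-\int h\,d\Phi=4\epsilon>0$. Let $\boldsymbol\xi$ maximize $m^{-1}\sum_ih(\langle\mathbf x_i,\mathbf v\rangle)$ over unit vectors $\mathbf v$. Breaking ties after a Haar rotation makes this learner equivariant.

By symmetrization and contraction, the expected uniform deviation of this objective from its mean is at most $4\sqrt{n/m}$. For large $C$, the deviation is at most $\epsilon$ with probability at least $1/2$. On that event, comparison with $\mathbf e_1$ shows that, for a fresh observation $\mathbf x$,
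$$
\mathbb E_{\mathbf x}h(\langle\mathbf x,\boldsymbol\xi\rangle)\ge\int h\,d\Phi+2\epsilon .
$$
The Berry–Esseen bound in Wasserstein distance then forces $\|\boldsymbol\xi\|_\infty\ge c$. So one coordinate of $\boldsymbol\xi/r$ has size at least $c\sqrt n$.

With probability tending to one, $\|\mathbf X\|=O(\sqrt n)$ and $\max|x_{ij}|=O(\sqrt{\log n})$. Then $s/r=O(1)$, and the corrections change each coordinate of $\boldsymbol\xi/r$ by $O(n^{1/8}\sqrt{\log n})$. For each fixed $L$, with probability at least $1/2-o(1)$,
$$
\mathrm{avg}_R\min(\tilde\xi_j^{\,2}/r^2,L)\le s^2/r^2-c^2/2 .
$$
If (3) held, Chebyshev's inequality would make the left side equal to $\mathbb E_\zeta\min(s^2\zeta^2/r^2,L)+o_P(1)$. For large $L$, this is a contradiction. ∎

*Proof of Proposition 2.* Take $f(\mathbf x)=(\|\mathbf W_1^\top\mathbf x\|^2-n)^2/(4n)$, with $\mathbf W_1$ Haar orthogonal and learning rate zero. On each half,
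$$
\xi_j=\sum_i\big(\|\mathbf x_i\|^2/n-1\big)x_{ij}.
$$
Let $\lambda=\lim m/(2n)$ and $v=\mathrm{Var}(x_{11}^2)>0$. By symmetry, assume that the skewness $\kappa$ is positive.

By Lyapunov's theorem, any two coordinates converge to independent $\mathcal N(\lambda\kappa,\lambda v)$ variables. So the empirical law of $(\xi_{j1},\xi_{j2})$ converges in probability to the product of two copies of this law.

Let $p_+$ and $p_-$ be its masses above $u$ and below $-u$. The estimated FDP at threshold $u$ converges to
$$
\frac{2p_+p_-}{p_+^2+p_-^2}.
$$
Since $p_-/p_+\to0$ as $u\to\infty$, this is less than $\alpha$ for some fixed $u$. Then $\tau_\alpha\le u$ with probability tending to one, and at least $(p_+^2+o_P(1))n$ features are selected.

Finally, the computation (13), with sub-Gaussian rows in place of Gaussian ones, gives $\|\mathbf g\|_\infty=O_P(\sqrt{\log n/n})$. Since $r$ is bounded below in probability, $\boldsymbol\theta=\mathbf 0$ with probability tending to one. ∎
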